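# Emergent Equivariance in Deep Ensembles Without a Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which data augmentations make infinitely wide deep ensembles equivariant on every input and throughout training. For fully connected networks and augmentations compatible with rescaling, the condition is that the augmentation preserves norms and averages harmonic polynomials to equivariant harmonic polynomials. No group is needed: ensembles become exactly invariant along high-dimensional manifolds that no linear map other than $\pm\mathbb I$ preserves simultaneously. The effect survives feature learning in the mean-field limit. In contrast, we prove that invariance of all finite-width ensembles forces the augmentation to come from a compact group.

## 1. Introduction

Averaging independently trained networks is a common way to improve predictions and to measure their uncertainty (Lakshminarayanan et al., 2017). Gerken & Kessel (2024, Theorem 5.3) discovered that it also enforces symmetry. If the data are augmented with a finite group, the mean of infinitely wide networks is equivariant at every training time, even far from the data. Nordenfors & Flinth (2024) extended this to compact groups and finite width. Both theorems give sufficient conditions, and both start from a group acting orthogonally on the inputs.

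This paper shows that at infinite width the group is dispensable, and identifies the exact condition that replaces it. The gain can be large. In dimension $d=16^j$, one augmentation makes the ensemble depend on its input only through $2\log_2d+2$ explicit quadratic features. The only nontrivial linear symmetry of those features is $x\mapsto-x$.

We derive the condition by viewing augmentation as an averaging operator. Emergent equivariance forces this operator to commute with the neural tangent kernel (NTK), and the spectrum of a single NTK then forces it to commute with the Laplacian. Finite networks are also sensitive to correlations among many inputs, and we show that these suffice to reconstruct a group.

Our contributions are the following:

- Our main result, Theorem 5.4, gives a necessary and sufficient condition for emergent equivariance of wide multilayer perceptrons (MLPs) and classifies the attainable invariances. It builds on a criterion for arbitrary architectures which contains the ensemble statement of Gerken & Kessel.
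- Theorem 5.6 proves the same invariances for two-layer mean-field networks with general losses.
- Theorem 6.1 shows that an augmentation makes all finite-width polynomial MLP ensembles invariant exactly when it is uniform on the orbits of a compact orthogonal group.
- Section 7 gives invariant and equivariant examples that no linear group action produces.

## 2. Related Works

**Emergent equivariance.** The closest results are those of Gerken & Kessel (2024) and Nordenfors & Flinth (2024). The latter cover stochastic training and architectures whose parameter space is stable under the group. Maass & Fontbona (2024) treat the mean-field limit, Dong et al. (2026) Bayesian networks, and Huang et al. (2026) weight averaging. All of these assume a group action.

**Augmentation and kernels.** The reduction of augmented training to an averaged kernel appears in Dao et al. (2019) and Mei et al. (2021). Our first step combines it with the classical idea of lumpability (Kemeny & Snell, 1960). Tahmasebi et al. (2026) prove that averaging over a proper subset of a finite group cannot give exact invariance on a rich hypothesis space. Corollary 5.5 is a counterpart for ensembles and arbitrary linear groups.

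**Geometry.** Lytchak & Radeschi (2018) use the commutation of leaf averages with the Laplacian to study singular Riemannian foliations of spheres. Mendes & Radeschi (2020a,b) develop Laplacian algebras and their averaging operators, and identify them with manifold submetries. Our examples are the Clifford foliations of Radeschi (2014), which build on Ferus et al. (1981). These objects and their classification are not ours. Our contribution is to show that they are exactly what wide ensembles can enforce. The finite-width proof uses a spherical version of a theorem of Boutin & Kemper (2004).

## 3. Deep Ensembles and Neural Tangent Kernels

This section recalls the model that we analyze.

**Deep ensemble.** Networks map $X=\mathbb R^d$, $d\ge2$, to $Y=\mathbb R^k$. The ensemble $\bar f_t$ is the expected network after training for time $t$.

**Relation to NTK.** At infinite width, training on the squared loss is linear and is driven by a deterministic $k\times k$ kernel $\Theta(x,x')$, which we assume continuous (Jacot et al., 2018; Lee et al., 2019). For a finite, compactly supported data measure $\mathcal D$ and learning rate $\eta>0$,

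$$
\partial_t\bar f_t(x)=-\eta\int\Theta(x,x')\big(\bar f_t(x')-y'\big)\,d\mathcal D(x',y'),\qquad \bar f_0=0. \tag{1}
$$

On the support of the data this is a linear equation with a bounded operator, so it has a unique continuous solution. For finitely supported $\mathcal D$, that solution is the mean studied by Gerken & Kessel. We use (1) as the definition of the wide ensemble for general $\mathcal D$ as well.

## 4. Equivariance and Data Augmentation

We now formulate both notions without reference to a group.

**Equivariance.** A *symmetry* is any set $\Gamma$ of triples $(x,x',A)\in X\times X\times O(k)$. A map $f$ is *equivariant* if $f(x')=Af(x)$ for all triples. A scalar function $\varphi$ is *invariant* if $\varphi(x')=\varphi(x)$ for all triples. The *classes* of $\Gamma$ are those of the equivalence relation generated by the pairs $(x,x')$. A group corresponds to the triples $(x,\rho_X(g)x,\rho_Y(g))$, and its classes are its orbits.

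**Data augmentation.** An *augmentation* assigns to each $x$ a compactly supported probability measure $\nu_x$ on $X\times O(k)$, with $(x,x',A)\in\Gamma$ whenever $(x',A)\in\operatorname{supp}\nu_x$. For a finite training set $(x_i,y_i)$, with repetitions allowed, $\mathcal D$ is the sum over $i$ of the laws of $(x',Ay_i)$ under $\nu_{x_i}$. We assume neither that $\nu_x$ covers the class of $x$ nor that it depends continuously on $x$.

We call the ensemble *emergently equivariant* if $\bar f_t$ is equivariant on all of $X$, for every training set and every $t\ge0$.

**Averaging.** Define

$$
Pf(x)=\int A^\top f(x')\,d\nu_x(x',A),\qquad P_0\varphi(x)=\int\varphi(x')\,d\nu_x(x',A).
$$

These operators fix continuous equivariant maps and continuous invariant functions, respectively.

We write $S$ for the unit sphere, $\omega$ for its uniform probability measure, and $\langle\cdot,\cdot\rangle$ for the $L^2(\omega)$ inner product. The space of homogeneous harmonic polynomials of degree $j$ is $\mathcal H_j$.

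## 5. Emergent Equivariance Beyond Groups

We list the assumptions and then reach the main theorem in three steps.

**Assumptions.** Step 1 holds for every architecture, symmetry and augmentation. From Step 2 on, we assume:

- **(A1)** $\Theta=\theta\,\mathbb I$, where $\theta(Rx,Rx')=\theta(x,x')$ for $R\in O(d)$. This holds for MLPs with the usual Gaussian initialization.
- **(A2)** The augmentation is compatible with rescaling. That is, $\Gamma$ consists of the multiples $(cx,cx',A)$, $c\in\mathbb R$, of its triples with $|x|=1$, and $P[f(c\,\cdot)]=(Pf)(c\,\cdot)$ for all real $c$. Augmentation by random linear maps from a group has this property.
- **(A3)** Some unit vector $e\in Y$ is fixed by every $A$ occurring in $\Gamma$. This holds for invariant tasks, and otherwise amounts to including one invariant output channel. For $k=1$ it says that $A=1$.

For necessity only, we need the kernel to be *nondegenerate*:

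- **(N1)** $\theta(\cdot,0)$ is not constant.
- **(N2)** On $S$, $\theta(x,z)=\sum_na_n(x\cdot z)^n$ with summable $a_n\ge0$, positive for infinitely many even and infinitely many odd $n$.

ReLU networks with biases and at least one hidden layer are nondegenerate (Lemma A.2).

**Step 1:** The whole training trajectory is controlled by the augmented kernel

$$
\bar\Theta(x,z)=\int\Theta(x,z')A\,d\nu_z(z',A).
$$

**Theorem 5.1 (Kernel criterion).** *For any architecture, the ensemble is emergently equivariant if and only if $x\mapsto\bar\Theta(x,z)y$ is equivariant for all $z\in X$ and $y\in Y$.*

*Proof.* See Appendix A.1.

For the architectures of Gerken & Kessel, their kernel transformation theorem gives $\Theta(\rho_X(g)x,\rho_X(g)z)=\rho_Y(g)\Theta(x,z)\rho_Y(g)^\top$. Substituting $h\to gh$ in $\bar\Theta(\rho_X(g)x,z)=\int\Theta(\rho_X(g)x,\rho_X(h)z)\rho_Y(h)\,dh$ verifies the criterion and recovers the equivariance of their ensemble.

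**Step 2:** For MLPs, the criterion can be freed from the kernel. Call an augmentation *harmonic* if

- **(H1)** $|x'|=|x|$ for all triples in $\Gamma$, and
- **(H2)** $P$ sends harmonic polynomial maps $X\to Y$ to equivariant harmonic polynomial maps.

With a group, one moves a transformation from one argument of the kernel to the other. A harmonic augmentation lets us move the entire average, even when there are no individual transformations to move.

**Lemma 5.2 (Shift of the average).** *If the augmentation is harmonic, then for every continuous $O(d)$-invariant $\theta$,*

$$
\int\theta(x,z')Ay\,d\nu_z(z',A)=P[\theta(\cdot,z)y](x), \tag{2}
$$

*and this is equivariant in $x$.*

**Lemma 5.3 (One kernel suffices).** *Assume (H1), and let $\theta$ satisfy (N2). If the left side of (2) is equivariant in $x\in S$ for all $z\in S$ and $y\in Y$, then (H2) holds.*

*Proofs.* See Appendix A.1.

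**Step 3:** It remains to describe the harmonic augmentations. A *Laplacian algebra* is a unital algebra of real polynomials on $X$ that contains $|x|^2$ and is stable under $\Delta$. Its *level sets* are the maximal sets on which all its elements are constant.

A *manifold submetry* of $S$ is a map to a metric space that sends closed balls onto closed balls of the same radius and whose fibers are smooth, possibly disconnected, embedded submanifolds. Its fibers are mutually equidistant. Mendes & Radeschi (2020a,b, Theorem A in each) prove that taking level sets in $S$ is a bijection from Laplacian algebras to partitions of $S$ into the fibers of a manifold submetry. We use their theorem only for the geometric reformulation in part 3 below.

**Theorem 5.4 (Characterization of emergent equivariance).** *Assume (A1)–(A3).*

1. *If the augmentation is harmonic, then $\bar f_t(x')=A\bar f_t(x)$ for every training set, every $t\ge0$ and every $(x,x',A)\in\Gamma$.*
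2. *If the ensemble of one nondegenerate kernel is emergently equivariant, then the augmentation is harmonic.*
3. *Let $k=1$ and let $\Gamma$ be an equivalence relation. A harmonic augmentation exists if and only if the classes are the level sets of a Laplacian algebra, or equivalently the rescaled fibers of a manifold submetry of $S$. It is then unique.*

*Proof.* See Appendix A.1.

In particular, equivariance for one ReLU architecture with biases implies it for all kernels satisfying (A1). For groups, the theorem shows that the usual hypotheses cannot be relaxed.

**Corollary 5.5 (Linear groups).** *Let $k=1$, let $\theta$ be nondegenerate, and let $\Gamma$ be the orbit relation of any subgroup $G\subset GL(d)$. Invariance emerges if and only if $G\subset O(d)$ and each $\nu_x$ is the law of $gx$, with $g$ Haar distributed on the closure of $G$.*

*Proof.* See Appendix A.1.

Linearized training is not essential for the new invariances. Consider neurons $\xi=(a,w,c)\in\mathbb R^{d+2}$ with output $\varphi_x(\xi)=a\,\sigma(w\cdot x+c)$. The mean-field network (Mei et al., 2018) is $f_t(x)=\mathbb E\,\varphi_x(\xi_t)$, where

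$$
\dot\xi_t=-\eta\sum_i\int\partial_1\ell\big(f_t(z),y_i\big)\,\nabla\varphi_z(\xi_t)\,d\nu_{x_i}(z). \tag{3}
$$

**Theorem 5.6 (Feature learning).** *Let $\sigma$ be smooth and bounded with bounded derivatives, and let $\partial_1\ell$ be Lipschitz in its first argument. Let $a_0$ be bounded, and let $w_0$ be a centered isotropic Gaussian independent of $(a_0,c_0)$. For $k=1$ and any harmonic augmentation, $f_t$ is invariant for all $t\ge0$.*

*Proof.* See Appendix A.2.

## 6. Limitations: Finite Width and Sampling

We discuss what changes when the idealizations above are removed.

**Finite width.** Let $\mathcal N$ be the class of finite-width MLPs, with or without biases, with polynomial activations that may differ between layers. Parameters are independent centered Gaussians at initialization, with an arbitrary positive variance for each layer. All layers are trained by gradient descent on $\frac12\int(f(x')-y')^2d\mathcal D$. Polynomial activations ensure that all ensemble means exist.

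**Theorem 6.1 (Finite width requires a group).** *Let $k=1$ and assume (A2) and (A3). The following are equivalent.*

1. *Every network in $\mathcal N$ has an invariant ensemble, for all training sets and after every step.*
2. *There is a compact group $G\subset O(d)$ whose orbits are the classes, and $\nu_x$ is the uniform measure on $Gx$.*

*Proof.* See Appendix A.3.

The implication from 2 to 1 is the argument of Nordenfors & Flinth. The converse shows that their group hypothesis is necessary for a theorem valid at all widths. It does not assert that each individual finite network fails without a group, and it does not quantify the failure.

**Random augmentations.** The classes in our examples are infinite, so one would sample from $\nu_{x_i}$ afresh at each step. In the NTK regime the update is affine in the network, and the new samples are independent of it. The mean therefore follows the Euler scheme of (1) exactly. Theorems 5.1 and 5.4 hold for this scheme with the same proofs, with differences in place of time derivatives.

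**Scope.** Our NTK results concern the mean for the squared loss. Without a group we make no claim about the law of individual members, which the earlier theorems also control. For convolutional and graph networks we obtain the criterion of Theorem 5.1, but no geometric classification.

## 7. Examples

We exhibit symmetries covered by Theorem 5.4 that are not orbit relations of linear groups.

**Spinor bilinears.** Let $\gamma_1,\dots,\gamma_m$, $m\ge2$, be real symmetric matrices with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}\mathbb I$. They are traceless. For $q_a(x)=x^\top\gamma_ax$,

$$
\Delta q_a=0,\qquad\nabla q_a\cdot\nabla q_b=4\delta_{ab}|x|^2,\qquad\nabla|x|^2\cdot\nabla q_a=4q_a .
$$

By the chain rule, $\mathcal A=\mathbb R[|x|^2,q_1,\dots,q_m]$ is Laplacian. With the augmentation of Theorem 5.4(3), the ensemble is a function of $(|x|^2,q_1,\dots,q_m)$ alone, at all times and on all of $X$.

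For $d=16^j$ there are $m=8j+1$ such matrices that generate the full matrix algebra (Lawson & Michelsohn, 1989, Chapter I). A linear map preserving every class is orthogonal and commutes with every $\gamma_a$, so it equals $\pm\mathbb I$. Yet generic classes have dimension at least $d-2\log_2d-2$. For $d=16$, the classes in $S$ are the seven-spheres of the octonionic Hopf fibration (Radeschi, 2014).

By Theorems 5.4 and 5.6, this invariance is exact in both infinite-width regimes. By Theorem 6.1, it fails for some finite-width ensemble.

**Transforming labels.** Let $K\subset O(d)$ be a compact group mapping $\mathcal A$ to itself, such as the finite group generated by the $\gamma_a$. Let $\rho_Y$ be an orthogonal representation of $K$ with a nonzero fixed vector. Augment $(x,y)$ by drawing $x''$ from the level set of $x$ as above, drawing $g$ uniformly from $K$, and returning $(gx'',\rho_Y(g)y)$. Let $\Gamma$ consist of all triples $(x,gx'',\rho_Y(g))$ of this form.

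Then $P$ is the product of the $K$-average and the componentwise orthogonal projection onto $\mathcal A$. Both preserve harmonicity, and they commute because $K$ preserves $\mathcal A$ and $\omega$. The augmentation is therefore harmonic, and the ensemble is equivariant.

## 8. Conclusions

Wide ensembles enforce more symmetries than linear groups can describe. For MLPs we characterized them by a condition on harmonic polynomials, showed that the resulting invariances persist under mean-field training, and proved that only groups survive at all finite widths.

Two questions remain open: how large the defect of a harmonic augmentation is at finite width, and which geometry replaces manifold submetries for convolutional and attention kernels.

## A. Proofs

We use three standard facts. Every polynomial is a sum of terms $|x|^{2i}h$ with $h\in\mathcal H_j$. The spaces $\mathcal H_j$ decompose $L^2(\omega)$ orthogonally. Finally,

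$$
\Delta(|x|^{2i}h)=2i(2i+2j+d-2)\,|x|^{2i-2}h. \tag{4}
$$

By (A3), $P(\varphi e)=(P_0\varphi)e$, so statements about $P$ pass to $P_0$. Under (H1), both operators are contractions in the supremum norm on every centered sphere.

### A.1 Infinite Width

**Proof of Theorem 5.1.** For the single sample $(z,y)$, equation (1) gives $\partial_t\bar f_t|_{t=0}=\eta\,\bar\Theta(\cdot,z)y$. Equivariance is linear and survives pointwise limits, which proves necessity.

Conversely, solve the finite linear system

$$
\dot c_i=-\eta\Big(\sum_j\bar\Theta(x_i,x_j)c_j-y_i\Big),\qquad c_i(0)=0,
$$

and put $f_t=\sum_j\bar\Theta(\cdot,x_j)c_j(t)$. This map is equivariant, so $f_t(x')-Ay_i=A(f_t(x_i)-y_i)$ on $\operatorname{supp}\nu_{x_i}$. The right side of (1), evaluated on $f_t$, is therefore

$$
-\eta\sum_i\bar\Theta(x,x_i)\big(f_t(x_i)-y_i\big)=\partial_tf_t(x).
$$

Uniqueness gives $\bar f_t=f_t$. ∎

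**Lemma A.1.** *Assume (H1). Suppose that $P$ sends $C(S,Y)$ to continuous equivariant maps, and that $\int P_0\varphi\,d\omega=\int\varphi\,d\omega$ for continuous $\varphi$. Then $P$ is the orthogonal projection of $C(S,Y)$ onto its equivariant elements. In particular, it is self-adjoint.*

*Proof.* If $g$ is continuous and equivariant, then

$$
P_0(f\cdot g)(x)=\int f(x')\cdot Ag(x)\,d\nu_x=Pf(x)\cdot g(x).
$$

Integration gives $\langle f-Pf,g\rangle=0$. ∎

**Proof of Lemma 5.2.** By (A2) and (H2), $P$ preserves each $\mathcal H_j\otimes Y$. By (H1), it commutes with multiplication by $|x|^2$. Hence it sends polynomials to equivariant polynomials, and it commutes with $\Delta$ by (4). Uniform approximation on balls shows that it sends continuous maps to continuous equivariant maps. Since $P_0$ preserves each $\mathcal H_j$ and fixes constants, it preserves $\omega$-integrals. Lemma A.1 therefore applies.

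Let $Z_j$ be the reproducing kernel of $\mathcal H_j$. For $x,z\in S$ and $v,y\in Y$, self-adjointness gives

$$
\begin{aligned}
v\cdot\int Z_j(x,z')Ay\,d\nu_z&=y\cdot P[Z_j(x,\cdot)v](z)\\
&=\big\langle P[Z_j(x,\cdot)v],\,Z_j(z,\cdot)y\big\rangle=v\cdot P[Z_j(z,\cdot)y](x).
\end{aligned}
$$

Each $Z_j$ is a polynomial of degree exactly $j$ in $x\cdot z$. By density, (2) holds on $S$ for every continuous function of $x\cdot z$. For fixed $r,s\ge0$, the function $\theta(rx,sz)$ is of this kind, and (A2) extends (2) to $X\times X$. The right side of (2) is equivariant because it lies in the range of $P$. ∎

**Proof of Lemma 5.3.** Let $T$ be the integral operator on $S$ with kernel $\theta$. By the Funk–Hecke formula, the kernel $(x\cdot z)^n$ annihilates $\mathcal H_j$ unless $n=j+2m$ for an integer $m\ge0$. In that case it acts by

$$
\frac{n!}{2^n\,m!\,(d/2)_{m+j}},
$$

where $(\cdot)_{m+j}$ is the rising factorial. At fixed $n$, passing from $j$ to $j+2$ multiplies this number by $m/(m+j+d/2)<1$. By (N2), the eigenvalues $\lambda_j$ of $T$ on $\mathcal H_j$ thus satisfy

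$$
\lambda_j>\lambda_{j+2}>0. \tag{5}
$$

By hypothesis, $P$ fixes $\bar\Theta(\cdot,z)y$. Therefore, on $S$,

$$
\bar\Theta(x,z)=\iint A^\top\theta(x',z')B\;d\nu_x(x',A)\,d\nu_z(z',B)=\bar\Theta(z,x)^\top .
$$

By its definition, $\bar\Theta$ is continuous in $x$ uniformly in $z$. By the symmetry just shown, it is jointly continuous. Fubini's theorem gives

$$
PTf(x)=\int\bar\Theta(z,x)^\top f(z)\,d\omega(z)=\int\bar\Theta(x,z)f(z)\,d\omega(z).
$$

So $PT$ is self-adjoint, and its range consists of continuous equivariant maps.

By (5), every polynomial on $S$ is the image of a polynomial under $T$. Thus $P$ sends polynomials to continuous equivariant maps. For a scalar polynomial $\varphi=T\psi$,

$$
\int P_0\varphi\,d\omega=\langle PT(\psi e),e\rangle=\langle\psi e,PTe\rangle=\lambda_0\int\psi\,d\omega=\int\varphi\,d\omega .
$$

Both properties extend to continuous functions by uniform approximation. By Lemma A.1, $P$ is self-adjoint. Since $T$ and $PT$ are also self-adjoint, $PT=TP$.

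By (A2), $P$ commutes with $x\mapsto-x$. For $h\in\mathcal H_j\otimes Y$, the map $Ph$ therefore has parity $(-1)^j$ and satisfies $TPh=\lambda_jPh$. By (5), its restriction to $S$ lies in $\mathcal H_j\otimes Y$. Finally, (A2) extends this conclusion and the equivariance from $S$ to $X$. ∎

**Proof of Theorem 5.4.** *Part 1* follows from Lemma 5.2 and Theorem 5.1.

*Part 2.* Write $\theta(x,0)=\vartheta(|x|)$. Taking $c=0$ in (A2) gives $P_0\varphi(0)=\varphi(0)$, so $\bar\Theta(x,0)e=\vartheta(|x|)e$. By Theorem 5.1, $\vartheta(|x|)$ is invariant.

Suppose some triple has $|x|=1$ and $|x'|=q\ne1$. Rescaling gives $\vartheta(r)=\vartheta(qr)$ for all $r\ge0$. Iteration and continuity at $0$ make $\vartheta$ constant, contrary to (N1). Thus (H1) holds. Theorem 5.1 and Lemma 5.3 give (H2).

*Part 3, necessity and uniqueness.* Suppose the augmentation is harmonic. The algebra $\mathcal A$ of invariant polynomials contains $|x|^2$. It is the image of the polynomials under $P_0$, which commutes with $\Delta$. Hence $\mathcal A$ is Laplacian.

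Each class lies in a level set of $\mathcal A$. If $x,x'$ share a level set, then $P_0\varphi(x)=P_0\varphi(x')$ for all polynomials, so $\nu_x=\nu_{x'}$. Their classes then intersect, and so they coincide. By Lemma A.1 and (A2), the classes determine $P_0$ and hence the augmentation.

*Part 3, existence.* The averaging operator below is that of Mendes & Radeschi; we include its construction for completeness.

Let $\mathcal A$ be Laplacian. It is stable under $[\Delta,|x|^2]=4x\cdot\nabla+2d$, so it is graded. In a fixed degree $2i+j$, the eigenvalues of $|x|^2\Delta$ given by (4) are distinct. Each component $|x|^{2i}h$ of an element of $\mathcal A$ therefore lies in $\mathcal A$, and applying $\Delta^i$ shows $h\in\mathcal A$. Consequently,

$$
\mathcal A|_S=\bigoplus_j(\mathcal A\cap\mathcal H_j). \tag{6}
$$

Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto the closure of $\mathcal A|_S$. By (6), it maps $\mathcal H_j$ onto $\mathcal A\cap\mathcal H_j$. Since $\mathcal A|_S$ is a unital algebra of bounded functions, $\Pi$ is the conditional expectation given $\mathcal A$.

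It follows that $\varphi\mapsto\Pi\varphi(x)$ is a positive unital functional on polynomial functions on $S$. It is therefore integration against a probability measure $\nu_x$ on $S$. For $a\in\mathcal A$ we have $\int(a-a(x))^2d\nu_x=0$, so $\nu_x$ is supported in the level set of $x$. Since $\Pi$ commutes with $x\mapsto-x$, rescaling extends these measures to an augmentation satisfying (A2). It is harmonic by construction. ∎

**Proof of Corollary 5.5.** Condition (H1) says that $G\subset O(d)$. In that case the continuous invariants of $G$ are those of its compact closure, and Haar averaging is the orthogonal projection onto them. If the augmentation is harmonic, Lemma A.1 identifies $P_0$ with this average. Conversely, Haar averaging sends harmonic polynomials to invariant harmonic polynomials. Now apply Theorem 5.4. ∎

**Lemma A.2.** *The NTK of a ReLU network with $L\ge2$ affine layers, weight variance $s^2>0$ and bias variance $\beta^2>0$ is nondegenerate.*

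*Proof.* The kernel is $\theta_L$, where (Jacot et al., 2018)

$$
K_1=\theta_1=s^2\,x\cdot x'/d+\beta^2,\quad K_{l+1}=s^2\sqrt{K_l(x,x)K_l(x',x')}\,J(c_l)+\beta^2,\quad\theta_{l+1}=K_{l+1}+s^2J'(c_l)\,\theta_l .
$$

Here $c_l$ is the correlation associated with $K_l$, while $J(0)=\frac1{2\pi}$ and $J'(c)=\frac14+\frac1{2\pi}\arcsin c$ (Cho & Saul, 2009).

Both $J$ and $J'$ have nonnegative summable Taylor coefficients and positive constant terms. By induction, so does every kernel on $S$, as a series in $x\cdot x'$. On $S$ we have $c_1=\alpha\,x\cdot x'+1-\alpha$ with $0<\alpha<1$, so all coefficients of $J'(c_1)$ are positive. The series $\theta_L$ dominates a positive multiple of $J'(c_1)$ coefficientwise. This proves (N2).

At $(x,0)$ all correlations are positive. Hence $\theta_L(x,0)\ge\frac{s^2}{2\pi}\sqrt{K_{L-1}(x,x)K_{L-1}(0,0)}$, which is unbounded in $x$. This proves (N1). ∎

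### A.2 Feature Learning

**Proof of Theorem 5.6.** Let $P_0$ act on the variable $w$ of $\xi=(a,w,c)$, and put $V_i=\int\varphi_z\,d\nu_{x_i}(z)$. Lemma 5.2, applied to the kernel $\sigma(w\cdot z+c)$, gives two facts: $V_i$ is invariant in $w$, and $(P_0\varphi_x)(\xi)$ is invariant in $x$.

Consider the auxiliary equation

$$
\dot\xi_t=-\nabla U_t(\xi_t),\qquad U_t=\eta\sum_i\partial_1\ell\big(\mathbb EV_i(\xi_t),y_i\big)\,V_i. \tag{7}
$$

Both (3) and (7) are differential equations for $\xi_t-\xi_0$ in the Banach space of bounded random vectors, with locally Lipschitz right sides. In both, $|\dot a|\le C(1+\|a\|_\infty)$ and $|\dot w|+|\dot c|\le C(1+\|a\|_\infty)^2$. They therefore have unique global solutions.

If the output $f_t$ of (7) is invariant, it equals $\mathbb EV_i(\xi_t)$ on $\operatorname{supp}\nu_{x_i}$, and the solution of (7) also solves (3). It thus suffices to treat (7).

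On polynomials, $P_0$ commutes with the Laplacian of $\mathbb R^{d+2}$. It is also a supremum-norm contraction on centered balls. If polynomials $u_n$ converge to $u$ in $C^\infty$, then $\Delta^mP_0u_n=P_0\Delta^mu_n$ converges locally uniformly for each $m$. By interior elliptic estimates, $P_0$ is a continuous operator on $C^\infty(\mathbb R^{d+2})$ that commutes with $\Delta$.

The functions $U_s$ and $\Delta U_s=P_0\Delta U_s$ are invariant in $w$, so $P_0$ commutes with multiplication by them. The identity

$$
2\nabla U_s\cdot\nabla u=\Delta(U_su)-U_s\Delta u-u\,\Delta U_s
$$

shows that $P_0$ commutes with $\nabla U_s\cdot\nabla$.

Let $\Phi_{s,t}$ be the flow of $-\nabla U$ from time $s$ to time $t$. It is complete because, on bounded time intervals, $\dot a$ is bounded and the other velocities are $O(|a|)$. The function $u_s=\varphi_x\circ\Phi_{s,t}$ solves $\partial_su_s=\nabla U_s\cdot\nabla u_s$. So does $P_0u_s$, which is therefore constant along trajectories. This gives $P_0u_0=(P_0\varphi_x)\circ\Phi_{0,t}$. Since $P_0$ preserves averages over spheres in $w$,

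$$
f_t(x)=\mathbb E\,u_0(\xi_0)=\mathbb E\,(P_0u_0)(\xi_0)=\mathbb E\,(P_0\varphi_x)(\xi_t).
$$

The last expression is invariant in $x$. ∎

### A.3 Finite Width

We first prove the spherical analogue of the theorem of Boutin & Kemper (2004).

**Lemma A.3.** *Let $N\ge d+3$. For almost every $z\in S^N$, any $z'\in S^N$ with the same multiset of pairwise inner products is obtained from $z$ by an orthogonal map and a relabeling.*

*Proof.* Write $g_e(z)$ for the inner product along the edge $e$ of the complete graph $K_N$. For a permutation $\pi$ of the edges, let $M_\pi(z)$ be the symmetric matrix with unit diagonal and off-diagonal entries $g_{\pi(e)}(z)$.

The condition $\operatorname{rank}M_\pi(z)\le d$ is given by real-analytic equations on the connected manifold $S^N$. It holds either on a null set or everywhere. Discard these finitely many null sets. If $z$ is a remaining configuration and $g_e(z')=g_{\pi(e)}(z)$ for all $e$, then $\operatorname{rank}M_\pi\le d$ everywhere. Equal Gram matrices imply orthogonal equivalence, so it suffices to show that such a $\pi$ comes from a vertex permutation.

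Let $C$ be the edge set of a $(d+1)$-clique and let $D=\pi(C)$. The corresponding principal minor of $M_\pi$ is a polynomial in $(g_e)_{e\in D}$ with constant term $1$, and it vanishes on $S^N$.

Suppose $D$ is not a clique. A graph of minimum degree at least $d$ has at least $\binom{d+1}2$ edges, with equality only for $K_{d+1}$. Every subgraph of $D$ therefore has a vertex of degree at most $d-1$. We can thus order the vertices so that each has at most $d-1$ earlier neighbors in $D$.

Group the edges by their later endpoint. The differential of $(g_e)_{e\in D}$ is then block triangular. At a configuration in which any $d$ points are linearly independent, each diagonal block is surjective. The image of $(g_e)_{e\in D}$ thus contains an open set, on which a nonzero polynomial cannot vanish. This is a contradiction.

Hence $\pi$ permutes the $(d+1)$-cliques. Two distinct edges lie in $\binom{N-3}{d-2}$ common cliques if they meet, and in $\binom{N-4}{d-3}$ otherwise (zero for $d=2$). These numbers differ by $\binom{N-4}{d-2}>0$, so $\pi$ preserves adjacency of edges. For $N\ge5$, every such permutation of the edges of $K_N$ is induced by a vertex permutation (Whitney, 1932). ∎

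**Proof of Theorem 6.1.** Assume statement 2 and let $R\in G$. Replacing the first weight matrix $W$ by $WR$ is an isometry of parameter space that preserves the initial law and the loss. It therefore commutes with training. It also turns $f(x)$ into $f(Rx)$, which gives statement 1.

Now assume statement 1.

**(a) Moments of a hidden unit.** For polynomials $\sigma$ and $\tau$, consider the network

$$
f=a\psi,\qquad\psi=1+\epsilon h,\qquad h=\tau(\zeta_n),\qquad\zeta_n(x)=\sum_{j=1}^nv_j\,\sigma(w_j\cdot x),
$$

with $w_j\sim N(0,\mathbb I)$, $v_j\sim N(0,1/n)$ and $a\sim N(0,s^2)$. It belongs to $\mathcal N$, with second activation $1+\epsilon\tau$. Train it on inputs $z_i$ with multiplicities $n_i\ge1$ and a common label $y$. Put $\nu=\sum_in_i\nu_{z_i}$ and $M=\sum_in_i$.

The ensemble is a polynomial in $s$ and $y$, so its coefficients are invariant functions of $x$. We may thus set $s=0$ and take the coefficient of $y$. By induction on $t$, we then have $a_t=\alpha_ty+O(y^2)$, while the hidden weights move by $O(y^2)$. With $B=\int\psi\,d\nu$ and $Q=\int\psi^2d\nu$ evaluated at initialization,

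$$
\alpha_0=0,\qquad\alpha_{t+1}=\alpha_t-\eta(Q\alpha_t-B),\qquad\text{so}\qquad\alpha_{t+1}-\alpha_t=\eta B(1-\eta Q)^t.
$$

Since $\mathbb E[\alpha_t\psi(x)]$ is invariant for every $t$, so is $\mathbb E[\psi(x)B\,p(Q)]$ for every polynomial $p$.

Choose $p(Q)=(Q-M)^r$ and subtract $\mathbb E[B\,p(Q)]$, which does not depend on $x$. The coefficient of $\epsilon^{r+1}$ in the result is $2^rM\,\mathbb E[h(x)(\int h\,d\nu)^r]$. Divide by $2^rM$ and, for $r\ge1$, take the coefficient of $n_1\cdots n_r$. We find that

$$
x\mapsto\mathbb E\Big[h(x)\prod_{i=1}^rP_0h(z_i)\Big]\quad\text{is invariant for all }r\ge0\text{ and }z_1,\dots,z_r. \tag{8}
$$

For $r=0$, $\sigma(u)=u$ and $\tau(u)=u^2$, this function is $|x|^2$. So (H1) holds, and we work on $S$ from now on.

**(b) Symmetric functions of many points.** Let $\kappa(u)=\sum_lc_lu^l$ be a polynomial with $c_l\ge0$. Take $\sigma=\sum_l\sqrt{c_l/l!}\,\mathrm{He}_l$, with Hermite polynomials $\mathrm{He}_l$. Then $\zeta_n$ has covariance $\kappa(z\cdot z')$ on $S$. Its joint moments are polynomials in $1/n$ with continuous coefficients, and they converge uniformly to those of the centered Gaussian field $\zeta$ with this covariance. So (8) holds for $h=\tau(\zeta)$.

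Let $\tau$ run through the Taylor polynomials of the exponential, which are dominated by $e^{|\zeta|}$. Then (8) holds for $h=e^\zeta$. Evaluating the Gaussian expectation shows that

$$
x\mapsto\int F(x,z_1',\dots,z_r')\prod_{i=1}^rd\nu_{z_i}(z_i')\quad\text{is invariant} \tag{9}
$$

for $F(z_0,\dots,z_r)=\exp\sum_{i<j}\kappa(z_i\cdot z_j)$.

The case $r=1$, $\kappa(u)=u$ is the hypothesis of Lemma 5.3 for the kernel $e^{x\cdot z}$. The augmentation is therefore harmonic. On polynomial functions on $S$, $P_0$ is then the orthogonal projection onto the algebra $\mathcal A$ of invariant ones, and (6) holds.

Taking one-sided derivatives in the $c_l$ at zero extends (9) to all polynomials $F$ in the power sums $p_l=\sum_{i<j}(z_i\cdot z_j)^l$. Let $b\in\mathcal A$, and let $u$ be a polynomial orthogonal to $\mathcal A$. Multiply (9) by $\prod_ib(z_i)$ and integrate over the $z_i$. Self-adjointness of $P_0$ removes the averages $\nu_{z_i}$ and leaves an invariant polynomial in $x$. Pairing it with $u$ gives

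$$
\int F(z_0,\dots,z_r)\,u(z_0)\prod_{i=1}^rb(z_i)\;d\omega^{r+1}=0. \tag{10}
$$

Let $\mathbf p$ collect the first $\binom{r+1}2$ power sums, which determine the multiset of inner products. By (10) and the Weierstrass theorem, $\mathbf p$ pushes the signed measure $u\otimes b^{\otimes r}\,d\omega^{r+1}$ forward to zero.

Now let $r\ge d+2$, and let $F$ be any continuous function invariant under relabeling and under $O(d)$. By Lemma A.3, $F=\tilde F\circ\mathbf p$ almost everywhere, where $\tilde F(v)=\max\{F(z):\mathbf p(z)=v\}$ is bounded and upper semicontinuous on the image of $\mathbf p$. Thus (10) holds for this $F$ too.

For any fixed polynomial $\chi$, apply this to $F=\int_{O(d)}\prod_{i=0}^r\chi(Rz_i)\,dR$. We obtain

$$
\int_{O(d)}\langle\chi\circ R,u\rangle\,\langle\chi\circ R,b\rangle^r\,dR=0\qquad(r\ge d+2). \tag{11}
$$

**(c) The group.** Let $G_b\subset O(d)$ be the stabilizer of $b$, and put $G=\bigcap_{b\in\mathcal A}G_b$. We will show that every $G$-invariant polynomial function belongs to $\mathcal A$. This is clear if $\mathcal A$ consists of constants, since then $G=O(d)$.

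Otherwise choose a nonconstant $b\in\mathcal A$ with $G_b$ minimal. This is possible because descending chains of closed subgroups of $O(d)$ terminate. Polynomial functions on the connected sphere form an integral domain, and $b$ takes infinitely many values. Hence

$$
v,\;bv,\;b^2v,\dots\quad\text{are linearly independent for every polynomial function }v\ne0. \tag{12}
$$

We claim that $G_b=G$. Let $R\in G_b$, and let $D$ be the largest harmonic degree occurring in $b$. If $c\in\mathcal A\cap\mathcal H_j$ with $j>D$, then $G_{b+c}=G_b\cap G_c$. By minimality, $R$ fixes $c$. By (6), it follows that $c\circ R-c\in\bigoplus_{j\le D}\mathcal H_j$ for every $c\in\mathcal A$. Applying this to $b^ic$ shows that all $b^i(c\circ R-c)$ lie in one finite-dimensional space. By (12), $c\circ R=c$, which proves the claim.

**(d) Its invariants lie in $\mathcal A$.** Let $\mathcal T$ be the tangent space at $b$ of the compact orbit $\{b\circ R:R\in O(d)\}$. Let $\varphi$ be a $G$-invariant polynomial function orthogonal to $\mathcal T$. Put $u=\varphi-P_0\varphi$ and $\chi=b+\epsilon\varphi$.

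Apply the tubular neighborhood theorem in a finite-dimensional space containing the orbit and $\varphi$. For small $\epsilon>0$, it shows that $b$ is the unique point of the orbit nearest to $\chi$. Therefore $\beta(R)=\langle\chi\circ R,b\rangle$ attains its maximum $\beta_*=\langle\chi,b\rangle>0$ exactly on $G_b=G$. On $G$,

$$
\langle\chi\circ R,u\rangle=\langle\chi,u\rangle=\epsilon\|u\|^2 .
$$

Suppose $u\ne0$. By compactness there is $\delta\in(0,\beta_*)$ such that $\langle\chi\circ R,u\rangle>0$ whenever $\beta(R)>\beta_*-\delta$. Hence

$$
\int_{O(d)}\langle\chi\circ R,u\rangle\,\big(\beta(R)-\beta_*+\delta\big)_+\,dR>0 .
$$

The function $s\mapsto(s-\beta_*+\delta)_+$ vanishes near $0$. On compact intervals it is thus a uniform limit of polynomials divisible by $s^{d+2}$. By (11) the integral is zero, a contradiction. So $\varphi=P_0\varphi$.

We have shown that $\mathbb I-P_0$ vanishes on a subspace of finite codimension in the $G$-invariant polynomial functions. Its image on these functions is therefore finite-dimensional. That image is stable under multiplication by $b$, because $P_0(b\varphi)=bP_0\varphi$. By (12), it is zero.

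**(e) Conclusion.** The algebra $\mathcal A$ consists exactly of the $G$-invariant polynomial functions. Both $P_0$ and Haar averaging over $G$ are the orthogonal projection onto it, so $\nu_x$ is uniform on $Gx$. In particular, $Gx$ lies in the class of $x$. The invariant polynomials of a compact group separate its orbits, so the class equals $Gx$. Rescaling extends both statements from $S$ to $X$. ∎
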